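# Exact Delay Margins and Decay Rates of Positive Systems on Infinite Diffusive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local asymptotic stability of a cooperative system with finitely many states is not affected by time-varying delays. This paper determines what remains of that principle on an infinite isotropic network of dimension $d$, such as the lattice. Each link has its own delay, and initial perturbations are nonnegative and confined to finitely many nodes. For linear averaging with delays bounded by $h$, the worst-case response is exactly of order $t^{-\alpha_d(h)}$. Here $\alpha_d(h)$ is the anomalous exponent of Barenblatt's filtration equation, and it lies below the delay-free value $d/2$ for every $h>0$. If a term $x_i^{1+p}$ is added at each node, the system is stable for all such delays if and only if $p\,\alpha_d(h)>1$. A stable cooperative network can therefore have a finite delay margin, which we compute, and the destabilizing delays may vary arbitrarily slowly. We also characterize stability under all delays for which old information is eventually discarded, and give upper and lower decay bounds for delays of regular sublinear growth and of linear growth.

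## I. Introduction

Positive systems describe networks whose states are nonnegative quantities, such as transmit powers, concentrations and populations. Two properties make them attractive for large-scale applications. Their stability certificates scale well with the size of the network [1], and their stability is insensitive to communication delays.

The second property was first established for linear systems [2], [3]. Feyzmahdavian, Charalambous and Johansson [4] proved it for homogeneous cooperative systems $\dot x=f(x(t))+g(x(t-\tau(t)))$. They showed that three conditions are equivalent: stability without delay, stability for all delays with $t-\tau(t)\to\infty$, and the existence of $v>0$ with $f(v)+g(v)<0$. They also bounded the decay rates. When their rate for bounded delays is polynomial, its exponent does not depend on the delay bound. Homogeneity was later removed from the stability results [5], [6], and [6] covers local stability with a different unbounded delay on each link.

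These results concern a fixed, finite number of states. On a large network with local averaging, the exponential rate that they guarantee tends to zero as the network grows, and a disturbance decays polynomially for a long time. One would like to know whether delays remain harmless *uniformly in the size of the network*. This is a question about infinite networks.

This paper shows that the answer is negative and quantifies the failure. For isotropic networks of dimension $d$ (Assumption 1), link-dependent delays, and nonnegative perturbations of finitely many nodes, the contributions are as follows.

- We give a necessary and sufficient condition for stability of the averaging network with a local term $x_i^{1+p}$ under all delays bounded by $h$. The delay margin is finite and nonzero exactly when $\max\{0,d-2\}<2/p<d$.
- For the linear network, we find the worst-case response to bounded delays up to constant factors. On the lattice, neither constant delays nor a common time-varying delay can lower the decay exponent, but heterogeneous time-varying delays do. The worst-case rate also holds on finite networks of radius $L$, up to times of order $L^2$.
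- We show that, for these two systems, the vector condition of [4] still characterizes stability under all admissible unbounded delays. It is no longer equivalent to delay-free stability.
- For the linear network with delays of regular sublinear or of linear growth, we determine when convergence survives and bound its rate from both sides. In dimension one, convergence is decided by an integral test whose borderline is near $(\log t)^2$.

The link behind the results for bounded delays is that the worst-case network behaves like the elasto-plastic filtration equation of Barenblatt and Sivashinskii [7]. The self-similar solutions of this equation are well understood [8], [9]. Related anomalous exponents appear for controlled random walks [10], [11], and our comparison functions for bounded delays adapt those of Armstrong and Trokhimtchouk [9] and Armstrong and Zeitouni [11]. The relation between decay exponents and blow-up goes back to Fujita [12], and was extended to fully nonlinear equations by Meneses and Quaas [13]. These works do not involve delays. For unbounded delays the effective ratio of diffusivities tends to infinity, and we use different comparison functions.

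Section II introduces the notation and the exponent. Sections III and IV treat bounded and unbounded delays, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Notation and Preliminaries

### A. Notation

Inequalities between vectors hold componentwise. The Euclidean norm is $|\cdot|$, the $\ell^q$ norm is $\|\cdot\|_q$, and $\Delta$ is the Laplacian on $\mathbb R^d$. We put
$$b=d/2,\qquad \chi(s)=\min\{1,\max\{0,s\}\}.$$
The positive constants $c$ and $C$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

### B. Preliminaries

Let $M(\nu,b,z)$ and $U(\nu,b,z)$ be the standard solutions of Kummer's equation $zw''+(b-z)w'-\nu w=0$ [14, Ch. 13]. The next lemma defines the exponent of [7], [8] in our normalization.

**Lemma 1.** *Let $\alpha_\infty=\max\{0,b-1\}$. For $\alpha\in(\alpha_\infty,b]$ and $\nu=b-\alpha-1$, the functions $M(\nu,b,\cdot)$ and $U(\nu,b,\cdot)$ each have exactly one positive zero, denoted by $z_M(\alpha)$ and $z_U(\alpha)$. For every $h\ge0$, the equation*
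$$z_M(\alpha)=(1+h)\,z_U(\alpha)\tag{1}$$
*has a unique solution $\alpha=\alpha_d(h)$. Both $\alpha_d(h)$ and $z_h:=z_U(\alpha_d(h))$ are continuous and strictly decreasing in $h$. Moreover, $\alpha_d(0)=z_0=b$, and $\alpha_d(h)\to\alpha_\infty$ as $h\to\infty$.*

*Proof.* See Appendix A.

## III. Positive Networks With Bounded Delays

### A. Problem Statement

The nodes form an infinite set $\mathcal N\subset\mathbb R^d$ that contains $0$ and has finitely many points in each bounded set. The weights $a_{ij}\ge0$ define the operator $(Av)_i=\sum_ja_{ij}v_j$.

**Assumption 1.** *The graph of $A$ is strongly connected, and there is $\ell>0$ such that $a_{ij}=0$ when $|j-i|>\ell$. For every node $i$,*
$$\sum_ja_{ij}=1,\qquad \sum_ja_{ij}(j-i)=0,\qquad \sum_ja_{ij}(j-i)(j-i)^{\mathsf T}=I.$$

This assumption is in force throughout. It requires neither symmetry nor periodicity. The basic example, called *the lattice*, is $\mathcal N=\sqrt d\,\mathbb Z^d$ with $a_{ij}=1/(2d)$ for nearest neighbours.

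Consider the system
$$\begin{aligned}\dot x_i(t)&=-x_i(t)+\sum_ja_{ij}x_j\bigl(t-\tau_{ij}(t)\bigr)+r\bigl(x_i(t)\bigr),&&t\ge0,\\ x_i(t)&=\varphi_i(t),&&t\le0,\end{aligned}\tag{2}$$
with continuous delays $\tau_{ij}\ge0$. We call it $\mathcal G_{\rm lin}$ if $r=0$, and $\mathcal G_p$ if $r(u)=u^{1+p}$ with $p>0$. The first is an infinite version of the positive linear system in [4]. The second is cooperative but not homogeneous.

An initial condition is *localized* if each $\varphi_i$ is bounded, continuous and nonnegative, only finitely many $\varphi_i$ are nonzero, and $\varphi(0)\ne0$. Only such initial conditions are considered. Picard iteration gives a unique nonnegative solution, which either is global or has $\|x(t)\|_\infty$ unbounded on a finite interval. In the latter case we say that it *blows up*.

**Definition 1.** *The origin is asymptotically stable if, for every finite $S\subset\mathcal N$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Each localized $\varphi\le\delta$ supported in $S$ yields a global solution with $\|x(t)\|_\infty\le\varepsilon$ for all $t\ge0$ and $\|x(t)\|_\infty\to0$.*

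In this section, $\tau_{ij}(t)\le h$. The following delays turn out to be extremal for every choice of $\eta>0$:
$$\tau^\star_{ij}(t)=h\,\chi\bigl(\eta(t-1)\bigr)\,\chi\bigl(\sqrt{2z_ht}-|i|\bigr).\tag{3}$$
Each of them rises monotonically from $0$ to $h$. Its slope is at most $h(\eta+\sqrt{\eta z_h/2})$, which can be made arbitrarily small.

### B. Asymptotic Stability

**Theorem 1.** *Consider $\mathcal G_p$ and let $h\ge0$.*

*(i) If $p\,\alpha_d(h)>1$, the origin is asymptotically stable for all delays bounded by $h$. The number $\delta$ can be chosen independently of the delays, and the corresponding solutions are $O(t^{-\alpha_d(h)})$.*

*(ii) If $p\,\alpha_d(h)\le1$, then under the delays (3) every localized initial condition leads to blow-up.*

*Proof.* See Appendix D.

Without delays, the origin is stable exactly when $p>2/d$. If in addition $p(d-2)<2$, it is stable for all delays bounded by $h$ if and only if
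$$h<h^\star:=\frac{z_M(1/p)}{z_U(1/p)}-1.\tag{4}$$
No positive bound on $|\dot\tau_{ij}|$ enlarges this margin.

### C. Decay Rates

**Theorem 2.** *Consider $\mathcal G_{\rm lin}$ with a localized initial condition. Let $h\ge0$ and $\alpha=\alpha_d(h)$.*

*(i) For each $m>0$ there is $C$ such that, for all delays bounded by $h$,*
$$x_i(t)\le C(1+t)^{-\alpha}\Bigl(1+\frac{|i|^2}{1+t}\Bigr)^{-m},\qquad t\ge0,\ i\in\mathcal N.$$

*(ii) Under the delays (3), $x_i(t)\ge ct^{-\alpha}$ whenever $t\ge1$ and $|i|\le\sqrt t$.*

*Proof.* See Appendix C.

The mechanism can be described informally. For a slowly varying state, a delay $\tau$ multiplies the time derivative by $1+\tau$. The worst delays are therefore long where the state is falling and zero where it is rising. This leads to the filtration equation $\min\{u_t,(1+h)u_t\}=\frac12\Delta u$.

Summing the bounds of Theorem 2 over the nodes gives the next result.

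**Corollary 1.** *On the lattice, for $1\le q<\infty$ and $t\ge1$, the supremum of $\|x(t)\|_q$ over all delays bounded by $h$ is of order $t^{d/(2q)-\alpha_d(h)}$. The delays (3) attain this order.*

Thus the total mass can grow without bound for every $h>0$. The energy $\|x(t)\|_2^2$ can do so exactly when $\alpha_d(h)<d/4$, which happens for large $h$ if and only if $d\le3$. The loss in the decay exponent requires both heterogeneity and variation in time.

**Proposition 1.** *Consider $\mathcal G_{\rm lin}$ on the lattice with delays bounded by $h$. If all $\tau_{ij}$ are constant in time, or if they all equal one function $\tau(t)$, then $\|x(t)\|_\infty=O(t^{-d/2})$.*

*Proof.* See Appendix E.

### D. A Special Case: Large Finite Networks

Keep the nodes with $|i|\le L$ and set $x_j\equiv0$ at the others. The truncated linear system satisfies the criterion of [4] with $v_i=(L+\ell)^2-|i|^2$, so it is stable for all bounded delays. The effects above are nevertheless present.

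**Corollary 2.** *Fix $h\ge0$ and a localized initial condition.*

*(i) There are $c,C>0$ such that, for all large $L$ and $1\le t\le cL^2$, the supremum of $\|x(t)\|_\infty$ for the truncated $\mathcal G_{\rm lin}$, over delays bounded by $h$, lies between $ct^{-\alpha_d(h)}$ and $Ct^{-\alpha_d(h)}$.*

*(ii) If $p\,\alpha_d(h)>1$, Theorem 1(i) holds for the truncated $\mathcal G_p$ uniformly in $L$. Otherwise, its solution under the delays (3) blows up for all large $L$.*

*Proof.* See Appendix E.

Hence $h^\star$ is the delay at which the region of attraction ceases to be uniform in the size of the network.

## IV. Positive Networks With Unbounded Delays

### A. Asymptotic Stability

We call the delays *admissible* if they satisfy the condition of [4] on every link, that is, $t-\tau_{ij}(t)\to\infty$.

**Theorem 3.** *For each of the systems $\mathcal G_{\rm lin}$ and $\mathcal G_p$, the following are equivalent.*

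*(i) There is $v>0$ with $-v+Av+r(v)<0$.*

*(ii) The origin is asymptotically stable for all admissible delays.*

*(iii) $d\ge3$ and, in the case of $\mathcal G_p$, also $p>2/(d-2)$.*

*Proof.* See Appendix F.

On the lattice, the equivalence of (i) and (iii) is known. It is Pólya's theorem when $r=0$ [15], and a discrete Liouville theorem otherwise [16]. Our proof of that part uses the maximum principle in the manner of [17]. The new statement is the equivalence with (ii).

For $d\ge3$, Theorems 1 and 3 show that the critical value of $p$ moves continuously from $2/d$ towards $2/(d-2)$ as the delay bound grows. At $p=2/(d-2)$, the system tolerates every finite delay bound but not all admissible delays.

### B. Decay Rates

Fix a localized initial condition for $\mathcal G_{\rm lin}$. Let $X(t)$ be the supremum of $\|x(t)\|_\infty$ over all delays with $\tau_{ij}(\cdot)\le H(\cdot)$.

**Assumption 2.** *The function $H\ge0$ is continuously differentiable, non-decreasing and unbounded. For some $\gamma<1$, $t\dot H(t)\le\gamma(1+H(t))$ for all large $t$.*

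**Theorem 4.** *Under Assumption 2, the following hold as $t\to\infty$.*

*(i) If $d=1$, then*
$$ce^{-CJ(t)}\le X(t)\le Ce^{-cJ(t)},\qquad J(t)=\int_1^t\frac{ds}{s\sqrt{1+H(s)}}.$$
*The solution converges to zero for all delays bounded by $H$ if and only if $J(\infty)=\infty$.*

*(ii) If $d=2$, then*
$$X(t)=\log H(t)\,\exp\Bigl(-(1+o(1))\int_1^t\frac{ds}{s\log(2+H(s))}\Bigr)\longrightarrow0.$$

*(iii) If $d\ge3$, then $X(t)=\bigl(t/H(t)\bigr)^{-(d-2)/2+o(1)}$.*

*Proof.* See Appendix G.

For example, in dimension one, delays of order $(\log t)^2$ preserve convergence, while delays of order $(\log t)^{2+\varepsilon}$ can destroy it. In dimension two, $H(t)=(1+t)^\gamma$ gives $X(t)=(\log t)^{1-1/\gamma+o(1)}$.

For delays of linear growth, [4] guarantees power-rate decay on every finite stable network. This has no counterpart on the infinite network.

**Theorem 5.** *Let $H(t)=\gamma t$ with $0<\gamma<1$. If $d\ge3$, then $X(t)=(\log t)^{-(d-2)/2+o(1)}$. If $d\le2$, there are delays bounded by $H$ for which $\liminf_{t\to\infty}x_0(t)>0$.*

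*Proof.* See Appendix H.

## V. An Illustrative Example

Consider the three-dimensional lattice with a quadratic term,
$$\dot x_i(t)=-x_i(t)+\frac16\sum_{j\sim i}x_j\bigl(t-\tau_{ij}(t)\bigr)+x_i^2(t).$$
Since $p=1>2/3$, the delay-free system is asymptotically stable. For $\alpha=1$, the functions in Lemma 1 are
$$U\bigl(-\tfrac12,\tfrac32,z\bigr)=\frac{z-\frac12}{\sqrt z},\qquad M\bigl(-\tfrac12,\tfrac32,z\bigr)=1-\sum_{n\ge1}\frac{z^n}{(4n^2-1)\,n!}.$$
Their zeros are $z_U=1/2$ and $z_M\approx2.256$, so (4) gives
$$h^\star=2z_M-1\approx3.51.$$
For every smaller delay bound, small localized perturbations die out. At $h=h^\star$, the delays (3) are active in a ball of about $\sqrt{t/3}$ lattice steps. They slow the decay of the linear part from $t^{-3/2}$ to $t^{-1}$, and every localized perturbation of the nonlinear system blows up.

## VI. Conclusions

The delay insensitivity of positive systems is not uniform in the size of the network. On isotropic averaging networks, bounded heterogeneous time-varying delays lower the decay exponent to $\alpha_d(h)$ and can create a finite delay margin. Tolerance of unbounded delays depends on the dimension. The results concern continuous time and localized perturbations. We have not treated general $\ell^q$ initial conditions, and the constants in the exponent of Theorem 4(i) are not determined.

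## Appendix

### A. Proof of Lemma 1 and the Self-Similar Profile

We use standard formulas from [14, §§13.2–13.4]. Note that $-1\le\nu<0$, and that $U(a,\cdot,z)>0$ for $a\ge0$ and $z>0$. If $\nu=-1$, then $M=1-z/b$ and $U=z-b$.

Let $\nu>-1$. All nonconstant Taylor coefficients of $M(\nu,b,\cdot)$ are negative, so $M$ decreases from $1$ to $-\infty$. Next, $U'=-\nu U(\nu+1,b+1,\cdot)>0$, and $U\sim z^{-\nu}$ at infinity. Near zero, $U$ has the sign of $\Gamma(\nu)$ if $b\ge1$, and the sign of $\Gamma(-\alpha)$ if $b=1/2$. Both signs are negative. Hence each function has one simple positive zero, which depends continuously on $\nu\ge-1$.

Solutions $w_1,w_2$ with parameters $\nu_1<\nu_2$ satisfy
$$\bigl(z^be^{-z}(w_1'w_2-w_1w_2')\bigr)'=(\nu_1-\nu_2)z^{b-1}e^{-z}w_1w_2.$$
Let $\bar z$ be the zero of $w_2$. Integrate over $(0,\bar z)$ for $M$, and over $(\bar z,\infty)$ for $U$. If $w_1$ had no zero in that interval, the left side would be nonnegative and the right side negative. So $z_M$ increases and $z_U$ decreases strictly with $\nu$.

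As $\alpha\downarrow\alpha_\infty$, $U$ tends pointwise to $1$ if $d\ge2$, and to $\sqrt z$ if $d=1$. Therefore $z_U\to0$, and $z_M/z_U$ increases from $1$ to $\infty$. This proves the lemma. ∎

For $\alpha=\alpha_d(h)$, define
$$F_h(z)=\begin{cases}e^{-(1+h)z}M(\nu+1,b,(1+h)z),&z\le z_h,\\ C_he^{-z}U(\nu+1,b,z),&z\ge z_h,\end{cases}$$
where $C_h>0$ makes $F_h$ continuous. Then $F_h>0$. The differentiation formulas for $M$ and $U$ give
$$G_h:=\alpha F_h+zF_h'=\begin{cases}\alpha e^{-(1+h)z}M(\nu,b,(1+h)z),&z<z_h,\\ -C_he^{-z}U(\nu,b,z),&z>z_h.\end{cases}$$
Thus $0<G_h\le bF_h$ for $z<z_h$, and $G_h<0$ for $z>z_h$. By (1), both one-sided limits of $G_h$ at $z_h$ vanish.

Put $\kappa_h(z)=1+h$ for $z<z_h$, and $\kappa_h(z)=1$ otherwise. Kummer's equation gives $zF_h''+bF_h'+\kappa_hG_h=0$ on both pieces. It follows that $F_h$ is $C^2$ with Lipschitz second derivative. It decays exponentially, as do its derivatives. With
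$$\mathcal A_{\kappa,\beta}F=-\kappa(\beta F+zF')-zF''-bF',$$
we obtain
$$\mathcal A_{\kappa,\alpha}F_h=(\kappa_h-\kappa)G_h\ge0\qquad\text{for all }\kappa\in[1,1+h].\tag{5}$$

### B. Comparison Principles

Write $(\mathcal Le)_i=\dot e_i+e_i-\sum_ja_{ij}e_j(t-\tau_{ij}(t))$, so that (2) reads $\mathcal Lx=r(x)$.

**Lemma 2.** *Let the functions $e_i$ be continuous and uniformly bounded above on an interval that ends at $t_1$ and contains $[t_0,t_1]$ and its delayed times. Suppose that $e\le0$ up to time $t_0$ and that each $e_i$ is $C^1$ on $(t_0,t_1]$. If, for some $K\ge0$, $(\mathcal Le)_i\le Ke_i$ whenever $e_i>0$, then $e\le0$ on $[t_0,t_1]$.*

*Proof.* Let $\bar e(t)=\sup_{i,\,s\le t}\max\{e_i(s),0\}$. Whenever $e_i>0$, we have $\dot e_i\le(1+K)\bar e$. Hence $\bar e(t)\le(1+K)\int_{t_0}^t\bar e$, and Gronwall's inequality applies. ∎

The same proof works if some links are deleted. We also use two elementary facts.

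- If the delays vanish on $[0,1]$, then $x_i(t)>0$ for all $i$ and $t>0$. This follows from strong connectivity and $\dot x_i\ge-x_i$.
- A global solution of $\mathcal G_p$ satisfies $x_i(t)\le1$ for $t\ge0$, because $\dot x_i\ge-x_i+x_i^{1+p}$.

For a function $W(t,y)$ evaluated at the nodes,
$$(\mathcal LW)_i=\partial_tW(t,i)+((I-A)W)_i+\sum_ja_{ij}\bigl[W(t,j)-W(t-\tau_{ij},j)\bigr].\tag{6}$$
Assumption 1 and Taylor's formula give
$$((I-A)W)_i=-\tfrac12\Delta W(t,i)+O\Bigl(\operatorname*{ess\,sup}_{|y-i|\le\ell}|\nabla^3W(t,y)|\Bigr).\tag{7}$$
From now on, $z=|y|^2/(2t)$ and $\kappa=\kappa_i(t)=1+\sum_ja_{ij}\tau_{ij}(t)$.

### C. Proof of Theorem 2

We may assume $m\ge d+4$. Let $\psi(z)=(1+z)^{-m}$. Suppose that $F$ is $C^2$ with Lipschitz second derivative, and that $|F^{(n)}|\le C(1+z)^{-m-n}$ almost everywhere for $n\le3$. For $W=t^{-\beta}F(z)$, each of $\nabla^3W$, $\nabla\partial_tW$ and $\partial_t^2W$ is $O(t^{-\beta-3/2}\psi)$. Hence (6) and (7) give
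$$t^{\beta+1}\mathcal LW=\mathcal A_{\kappa,\beta}F+O(t^{-1/2}\psi)\tag{8}$$
for large $t$, uniformly over the nodes and all delays bounded by $h$.

Now let $F$ be a profile $F_{h'}$ or an exponential $e^{-\lambda z}$. For $-1\le\beta\le b$, $0<\varepsilon<1/2$ and $K\ge1$, put
$$W^\pm=t^{-\beta}F\pm t^{-\beta-\varepsilon}(\psi-KF).$$
Applying (8) to each term yields
$$t^{\beta+1}\mathcal LW^\pm=(1\mp Kt^{-\varepsilon})\mathcal A_{\kappa,\beta}F\pm t^{-\varepsilon}\bigl(\mathcal A_{\kappa,\beta+\varepsilon}\psi+\kappa\varepsilon KF\bigr)+O(t^{-1/2}\psi).\tag{9}$$
As $z\to\infty$, $\mathcal A_{\kappa,\beta+\varepsilon}\psi/\psi\to\kappa(m-\beta-\varepsilon)>2$, uniformly in $\kappa\in[1,1+h]$. Since $F>0$, for any given $Q,R\ge0$ we can choose $K$ so that
$$\mathcal A_{\kappa,\beta+\varepsilon}\psi+\kappa\varepsilon KF\ge(1+Q\mathbf 1_{z\le R})\,\psi.\tag{10}$$

*Upper bound.* Take $F=F_h$, $\beta=\alpha$ and $Q=0$. By (5), (9) and (10), there is $T$, independent of the delays, such that for $t\ge T-h$,
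$$0<W^+\le Ct^{-\alpha}\psi,\qquad \mathcal LW^+\ge\tfrac12t^{-\alpha-1-\varepsilon}\psi.\tag{11}$$
The class of delays is invariant under time shifts. A large multiple of $W^+(t+T,i)$ dominates $\varphi_i(t)$ on $[-h,0]$, so by Lemma 2 it dominates $x_i(t)$ for all $t\ge0$. This proves (i).

*Lower bound.* We prove a more general statement for later use.

**Lemma 3.** *Let the delays be bounded by $h$ and vanish on $[0,1]$. Let $x$ be a global solution of (2), and put $V_i=r(x_i)/x_i\in[0,1]$. Let $F$ and $\beta$ be as above. Suppose that, for some $Q,R\ge0$ and all large $t$,*
$$\mathcal A_{\kappa,\beta}F\le QF\mathbf 1_{z\le R}+O(t^{-1/2}\psi),\qquad tV_i(t)\ge Q\mathbf 1_{z\le R}$$
*at every node. Then, for every $R'$, there is $c>0$ such that $x_i(t)\ge ct^{-\beta}$ for $z\le R'$ and large $t$.*

*Proof.* By (9) and (10), for $t$ beyond some $T$,
$$t^{\beta+1}\mathcal LW^-\le Q\mathbf 1_{z\le R}\,t^\beta W^--t^{-\varepsilon}\psi+O(t^{-1/2}\psi)\le Q\mathbf 1_{z\le R}\,t^\beta W^-.$$
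Thus $\mathcal LW^-\le VW^-$ wherever $W^->0$. Since $F/\psi\to0$, $W^-$ is positive at only finitely many nodes during $[T-h,T]$. Hence $cW^-\le x$ on that interval for small $c$. Lemma 2, applied to $cW^--x$, extends this inequality to $t\ge T$. Finally, $t^\beta W^-\to F$ uniformly. ∎

Under the delays (3), for large $t$, we have $\kappa=\kappa_h(z)$ unless $|i|$ is within distance $1$ of $\sqrt{2z_ht}$. In that layer $z-z_h=O(t^{-1/2})$, so $G_h=O(t^{-1/2})$. By (5), $\mathcal A_{\kappa,\alpha}F_h=O(t^{-1/2}\psi)$. Lemma 3 with $Q=0$ proves (ii) for large $t$, and positivity covers the remaining times. ∎

### D. Proof of Theorem 1

Let $\alpha=\alpha_d(h)$.

(i) Choose $\varepsilon<\min\{1/2,\,p\alpha-1\}$. By (11), $(W^+)^{1+p}\le Ct^{-\alpha-p\alpha}\psi\le\mathcal LW^+$ for large $t$. After enlarging $T$, the function $w_i(t)=\theta W^+(t+T,i)$ satisfies $\mathcal Lw\ge w^{1+p}$ for each $0<\theta\le1$. It dominates all sufficiently small initial conditions supported in a given finite set. Lemma 2 gives $x\le w$, which proves (i).

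(ii) Suppose that a solution under the delays (3) is global. As in Appendix C, $x_i(t)\ge ct^{-\alpha}$ on each region $z\le R$ for large $t$. We claim that
$$t\min_{z\le R}V_i(t)\to\infty\qquad\text{for every }R.\tag{12}$$
Since $V_i=x_i^p$, this is immediate if $p\alpha<1$.

If $p\alpha=1$, there is $Q>0$ with $tV_i\ge Q$ for $z\le b$ and large $t$. Take $h'>h$, with corresponding parameters $\alpha'<\alpha$ and $\nu'$. For large $t$, we have $\kappa=1+h$ when $z\le z_{h'}$, and $\kappa=1$ when $z\ge z_h$. So (5), applied with $h'$, gives
$$\frac{\mathcal A_{\kappa,\alpha'}F_{h'}}{F_{h'}}\le\begin{cases}(h'-h)\,b,&z<z_{h'},\\ h\,U(\nu',b,z)/U(\nu'+1,b,z),&z_{h'}\le z\le z_h,\\ 0,&z>z_h.\end{cases}$$
The right side tends to zero uniformly as $h'\downarrow h$, because $z_{h'}\to z_h$ and $U(\nu,b,z_h)=0$. For $h'$ close to $h$, Lemma 3 therefore gives $x_i\ge ct^{-\alpha'}$ on each region $z\le R$. Since $p\alpha'<1$, (12) follows.

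Finally, take $\beta=-1$ and $F=e^{-\lambda z}$ with $\lambda=2+h$. Then
$$\mathcal A_{\kappa,-1}F/F=\kappa(1+\lambda z)-\lambda^2z+b\lambda\le1+h+b\lambda-\lambda z.$$
By (12), Lemma 3 applies with $Q=R=1+h+b\lambda$. It gives $x_0(t)\ge ct$, which contradicts $x_0\le1$. ∎

### E. Proofs of Proposition 1 and Corollary 2

*Proposition 1.* We use two standard lattice estimates [15]. The first is $\|A^nf\|_\infty\le C(1+n)^{-d/2}\|f\|_1$. The second is Nash's inequality,
$$\|f\|_2^{2+4/d}\le C\|f\|_1^{4/d}\sum_{i,j}a_{ij}(f_i-f_j)^2.$$

For a common delay, choose a finitely supported vector $f\ge\varphi$. By Lemma 2, $x(t)\le\sum_{n\ge0}\pi_n(t)A^nf$, where
$$\dot\pi_n=-\pi_n+\pi_{n-1}(t-\tau(t)),\qquad \pi_{-1}=0,$$
with history $\pi_0=1$ and $\pi_n=0$ for $n\ge1$. The $\pi_n$ are nonnegative and sum to one. The function $u=\sum2^{-n}\pi_n$ solves $\dot u=-u+\frac12u(t-\tau(t))$, so $u\le e^{-ct}$ for small $c$ by comparison. Hence $\sum_{n\le ct}\pi_n\le(2/e)^{ct}$, and the first estimate gives the claim.

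For constant delays we follow Nash's method [18]. The quantity $\sum_ix_i+\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^tx_j$ is conserved, so $\|x(t)\|_1$ is bounded. The energy
$$E(t)=\sum_ix_i^2+\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^tx_j^2$$
satisfies
$$-\dot E=D:=\sum_{i,j}a_{ij}\bigl(x_i(t)-x_j(t-\tau_{ij})\bigr)^2\ge\|\dot x\|_2^2.$$
Put $\delta=E(t-h-1)-E(t)$. The squared oscillations of the $x_j$ over $[t-h-1,t]$ sum to at most $(h+1)\delta$, and $D\le\delta$ at some time in $[t-1,t]$. Therefore
$$\sum_{i,j}a_{ij}(x_i(t)-x_j(t))^2\le C\delta,\qquad E(t)\le C(\|x(t)\|_2^2+\delta).$$
Since $\delta\le E(0)$, Nash's inequality gives $E(t)^{1+2/d}\le C\bigl(E(t-h-1)-E(t)\bigr)$. Hence $\|x(t)\|_2^2\le E(t)=O(t^{-d/2})$.

The same estimate holds uniformly for the columns of the fundamental matrix $\Phi(t)$. It holds for the rows too, since they are the columns for the transposed delays. Apply the Cauchy–Schwarz inequality to the variation-of-constants formula
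$$x_i(2t)=\sum_j\Phi_{ij}(t)x_j(t)+\sum_{j,l}a_{jl}\int_{t-\tau_{jl}}^t\Phi_{ij}(2t-s-\tau_{jl})\,x_l(s)\,ds.$$
This gives $\|x(2t)\|_\infty=O(t^{-d/2})$. ∎

*Corollary 2.* By Lemma 2, the truncated solutions $x^L$ increase with $L$ and are bounded by the solution on the infinite network. This gives all the upper bounds.

For the lower bound in (i), take $W^-$ and $T$ from the proof of Theorem 2(ii). Then $\mathcal LW^-\le0$ for $t\ge T$, and $W^-\le Ct^{-\alpha}\psi\le C_1|y|^{-2\alpha}$. Thus $w=W^--C_1L^{-2\alpha}$ satisfies $\mathcal Lw\le0$ and is nonpositive at the deleted nodes. For some $L_0$, $x^{L_0}$ is positive for $t>0$ at node $0$ and at all nodes where $W^->0$ during $[T-h,T]$. Lemma 2 gives
$$x^L_0(t)\ge c\,(t^{-\alpha}-C_1L^{-2\alpha}),\qquad t\ge T,$$
with $c$ independent of $L\ge L_0$. On $[1,T]$ use $x_0^L\ge x_0^{L_0}>0$. This proves (i).

For (ii), blow-up of one $x^L$ implies blow-up for all larger $L$. If every $x^L$ were global, then $x^L\le1$, and the monotone limit would be a global solution of $\mathcal G_p$. This contradicts Theorem 1(ii). ∎

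### F. Proof of Theorem 3

For $\rho=N+|y|^2$ with $N$ large, (7) gives
$$(I-A)\rho^{-\beta}=2\beta\rho^{-\beta-1}\Bigl[b-1-\beta+(\beta+1)\frac N\rho+O(\rho^{-1/2})\Bigr].\tag{13}$$

*(iii) implies (i) and (ii).* Choose $0<\beta_1<\beta_2<b-1$, with $p\beta_1>1$ in the case of $\mathcal G_p$. For large $N$, (13) shows that both $v^{(n)}=\rho^{-\beta_n}$ satisfy (i). If $\varphi\le\theta v^{(2)}$ with $\theta\le1$, Lemma 2 gives $x\le\theta v^{(2)}$ at all times.

Let $u_i=\limsup_{t\to\infty}x_i(t)$. Admissibility gives $u\le Au+r(u)$. The ratio $u_i/v_i^{(1)}$ tends to zero at infinity, so it attains its maximum $\lambda\le1$ at some node $i$. If $\lambda>0$, then
$$\lambda v^{(1)}_i\le\lambda\bigl(Av^{(1)}+r(v^{(1)})\bigr)_i<\lambda v_i^{(1)},$$
which is impossible. So $u=0$. The convergence is uniform because $v^{(2)}$ vanishes at infinity.

The implication from (i) to (iii) follows from the next lemma.

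**Lemma 4.** *(a) If $d\le2$, every $v\ge0$ with $Av\le v$ is constant. (b) If $d\ge3$ and $p(d-2)\le2$, no $v>0$ satisfies $(I-A)v\ge v^{1+p}$ outside a finite set.*

*Proof.* The radial functions below are given arbitrary finite values for $|y|<1$.

(a) Let $g=\log|y|-|y|^{-1/2}$. By (7), $Ag<g$ outside a finite set $S$. For $\varepsilon>0$, the function $v+\varepsilon g$ attains its minimum, and can do so only in $S$. Letting $\varepsilon\to0$ shows that $v$ attains its minimum. Strong connectivity and $Av\le v$ then force $v$ to be constant.

(b) Suppose that $w$ vanishes at infinity, that $w\le v$ on a finite set, and that $(I-A)w<(I-A)v$ outside this set. Then $w\le v$ everywhere, because $w-v$ cannot have a positive maximum.

By (7), the function $g_1=|y|^{2-d}+|y|^{3/2-d}$ satisfies $(I-A)g_1\le0$ for large $|y|$. Hence $v\ge cg_1$, and so $(I-A)v\ge c|y|^{-d}$ for large $|y|$. The function $g_2=|y|^{2-d}\log|y|$ satisfies $(I-A)g_2=O(|y|^{-d})$. Hence $v\ge cg_2$ as well, and $|i|^2v_i^p\to\infty$.

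Take a distant node $n$, and put
$$R=\frac{|n|}{\sqrt{8d}},\qquad s=\frac{|y-n|^2}{R^2},\qquad w=e^{-s}-e^{-2d}.$$
On the set $\{w>0\}=\{|y-n|<|n|/2\}$,
$$(I-A)w=R^{-2}e^{-s}(d-2s)+O(R^{-3})\le CR^{-2}w.$$
At a node $i$ that maximizes $w/v$, we obtain
$$v_i^p\le\frac{((I-A)v)_i}{v_i}\le\frac{((I-A)w)_i}{w_i}\le CR^{-2}.$$
Since $|i|\asymp R$, this is a contradiction for large $|n|$. ∎

*(ii) implies (iii).* Suppose that (iii) fails. We delay only the values sent by node $0$. Given $t_1=1$ and $t_{n+1}>t_n+1$, let $t-\tau_{i0}(t)$ equal $t$ on $[0,1]$ and $t_n$ on $[t_n+1,t_{n+1}]$, and interpolate linearly elsewhere. These delays are admissible.

Let $u^\delta$ solve
$$\dot u_i=-u_i+\sum_{j\ne0}a_{ij}u_j+a_{i0}\delta+r(u_i),\qquad u(0)=0.$$
This solution is non-decreasing in time and positive for $t>0$. If $x_0(t_n)\ge\delta$, comparison gives $x(t_{n+1})\ge u^\delta(t_{n+1}-t_n-1)$.

If $d\le2$, it suffices to treat $r=0$, since solutions of $\mathcal G_p$ dominate those of $\mathcal G_{\rm lin}$. Then $u^\delta=\delta u^1$, and $u^1$ increases to a limit $\bar u\le1$. Define $v_0=1$ and $v_i=\bar u_i$ for $i\ne0$. Then $Av=\bar u\le v$, so Lemma 4(a) gives $\bar u\equiv1$. We can therefore choose the $t_n$ so that $x_0(t_{n+1})\ge(1-2^{-n})x_0(t_n)$. Then $x_0$ does not tend to zero.

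If $d\ge3$ and $p(d-2)\le2$, some component of $u^\delta$ exceeds $1$ at a finite time $T(\delta)$. Otherwise its limit would contradict Lemma 4(b). Put $t_{n+1}=t_n+1+T(e^{-t_n}/n)$. A global solution would satisfy $x_0(t_n)\ge e^{1-t_n}x_0(1)\ge e^{-t_n}/n$ for large $n$. One of its components would then exceed $1$, which is impossible. ∎

### G. Proof of Theorem 4

Here and in Appendix H, we use Lemma 2 in the same two ways as in Appendix C.

- If $W>0$ and $\mathcal LW\ge0$ for large $t$, uniformly over delays bounded by $H$, then $x_i(t)\le CW(t+T,i)$ for some $C$ and $T$. The time shift is allowed because $H$ is non-decreasing.
- Suppose that the delays vanish on $[0,1]$, that $\mathcal LW\le0$ wherever $W>0$ and $t$ is large, and that $W$ is positive at only finitely many nodes on each bounded time interval. Then $x\ge cW$ for large $t$.

*Step 1: comparison functions.* Put $k=1+H$, and let
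$$\varrho=k^{-1/2}\ \ (d=1),\qquad \varrho=\frac1{\log(1+k)}\ \ (d=2),\qquad \varrho=b-1\ \ (d\ge3).$$
Fix $0<\varepsilon\le1/8$. For a constant $\theta>0$, chosen separately for the two bounds, let
$$\sigma=\theta/k(t),\qquad s=z+\sigma,\qquad \omega=\sqrt{\sigma/s}\in(0,1].$$
With $f^+(s)=(1+\varepsilon s/2)^{-2}$ and $f^-(s)=e^{-2s}$, define
$$P^\pm(s,\sigma)=s^{-b}f^\pm(s)(1\mp\varepsilon\omega),\qquad \Psi^+=\int_s^\infty P^+(u,\sigma)\,du,\qquad \Psi^-=\int_s^1P^-(u,\sigma)\,du.$$
For constants $\lambda^\pm>0$, let
$$W^\pm=B^\pm(t)\Psi^\pm,\qquad B^\pm(t)=\exp\Bigl(-\lambda^\pm\int_1^t\varrho(u)\,\frac{du}u\Bigr).$$
Estimates for $W^-$ are needed only for $s\le1$. We drop the sign superscripts in formulas that hold for both functions.

Assumption 2 gives $H=o(t)$, $\sigma t\to\infty$ and $0\le-t\dot\sigma\le\sigma$ for large $t$. Hence $t$, $\sigma$, $s$, $B$ and $P$ change by a factor $1+o(1)$ when $y$ moves by at most $\ell$ and time moves back by at most $H(t)$. Here and below, the $o(\cdot)$ terms are uniform over nodes and delays.

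*Step 2: the spatial part.* We have $-\frac12\Delta W=(B/t)(z\,\partial_sP+bP)$. Since $|\partial_s^nP|\le CP/s^n$ for $n\le2$,
$$|\nabla^3W|\le C\frac{BP}t(st)^{-1/2}=\frac{BP}t\,o(\omega).$$
Using $z/s=1-\omega^2$ in (7), we find
$$\frac t{BP}(I-A)W^\pm=b\omega^2+z\frac{(f^\pm)'}{f^\pm}\pm\frac{\varepsilon\omega(1-\omega^2)}{2(1\mp\varepsilon\omega)}+o(\omega).\tag{14}$$
For $W^+$, this is at least $-\varepsilon s+\varepsilon\omega/4$ for large $t$. For $W^-$, it is at most $b+1$. There is also $\Lambda\ge2$, depending only on $\varepsilon$ and $d$, such that for $W^-$ it is at most $-2z\le-s$ when $s\ge\Lambda\sigma$ and $t$ is large.

*Step 3: the time derivative.* The ratio $f^+(su)/f^+(s)$ decreases in $s$ for $u\ge1$. A change of variables therefore gives
$$\frac{\Psi^+}{sP^+}\le\frac1{1-\varepsilon}\int_1^\infty u^{-b}\frac{f^+(\sigma u)}{f^+(\sigma)}\,du\qquad(s\ge\sigma).$$
Similarly,
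$$\frac{\Psi^-}{sP^-}\ge\frac1{1+\varepsilon}\int_1^{1/(3\Lambda\sigma)}u^{-b}e^{-6\Lambda\sigma u}\,du\qquad(\sigma\le s\le3\Lambda\sigma).$$
As $t\to\infty$, both integrals are $(1+o(1))/\varrho$ if $d\ge2$, and of order $1/\varrho$ if $d=1$. We can thus choose $\lambda^\pm>0$, with $\lambda^\pm=1+O(\varepsilon)$ if $d\ge2$, so that for large $t$ and on these ranges
$$\lambda^+\varrho\Psi^+\le(1-3\varepsilon)sP^+,\qquad \lambda^-\varrho\Psi^-\ge(1+2\varepsilon)sP^-.$$
Note that $z\le-t\,\partial_ts\le s$. The explicit dependence of $\Psi^\pm$ on $\sigma$ contributes a nonnegative term to $\partial_tW^+$ and a nonpositive term to $\partial_tW^-$. Consequently,
$$\frac t{BP}\partial_tW^+\ge3\varepsilon s-\sigma,\qquad \frac t{BP}\partial_tW^-\le\begin{cases}-2\varepsilon s,&s\le3\Lambda\sigma,\\ s,&s\le1.\end{cases}\tag{15}$$

*Step 4: the upper bound.* Apply the mean value theorem to the last sum in (6). By Step 1, (14) and (15), for large $t$,
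$$\frac t{BP}\mathcal LW^+\ge\kappa\bigl(3\varepsilon s-\sigma-o(s)\bigr)-\varepsilon s+\frac{\varepsilon\omega}4\ge\kappa(\varepsilon s-\sigma)+\frac{\varepsilon\omega}4.$$
This is nonnegative if $s\ge\sigma/\varepsilon$. Otherwise $\omega>\sqrt\varepsilon$, while $\kappa\sigma\le\theta$. The choice $\theta=\varepsilon^{3/2}/4$ therefore gives $\mathcal LW^+\ge0$ at every node.

*Step 5: the lower bound.* Take $\theta=(b+1)/\varepsilon$ and
$$\tau_{ij}(t)=H(t)\,\chi(t-1)\,\chi\bigl(2-s/(\Lambda\sigma)\bigr),$$
with $s$ evaluated at $(t,i)$. For large $t$ there are three cases.

- If $s\le\Lambda\sigma$, then $\kappa=k$, and $t\,\mathcal LW^-/(BP)\le-\varepsilon k\sigma+b+1=0$.
- If $\Lambda\sigma\le s\le2\Lambda\sigma$, all three terms in (6) are nonpositive.
- If $2\Lambda\sigma\le s\le1$, the delays vanish, and $t\,\mathcal LW^-/(BP)\le s-s=0$.

*Step 6: conclusion.* The function $W^+$ is largest at $y=0$, where $s=\sigma$ and $sP\asymp k^{b-1}$. The estimates of $\Psi^\pm$ in Step 3 now give
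$$c\,\frac{k^{b-1}}\varrho B^-(t)\le X(t)\le C\,\frac{k^{b-1}}\varrho B^+(t)$$
for large $t$. For fixed $\varepsilon$, the lower bound is attained by a single family of delays.

If $d=1$, then $k^{b-1}/\varrho=1$, which proves (i). If $d\ge2$, the integral $\int_1^t\varrho\,du/u$ diverges, and letting $\varepsilon\to0$ gives the formulas in (ii) and (iii). For (iii) we use $\log(t/k)\ge(1-\gamma)\log t-C$. The limit in (ii) is zero because Assumption 2 gives $\log\log(1+k)\le\gamma\int_1^t\varrho\,du/u+C$. ∎

### H. Proof of Theorem 5

Put $N=\theta\log t$, $\rho=N+|y|^2$ and $\mu=-\log(1-\gamma)$. A delay bounded by $\gamma t$ reduces $N$ by at most $\theta\mu$, with equality for the full delay. All estimates below are for large $t$.

*Upper bound for $d\ge3$.* Let $W=\rho^{-\beta}$ with $0<\beta<b-1$. By (6) and (13),
$$\mathcal LW\ge\beta\rho^{-\beta-1}\bigl[2(b-1-\beta)-\theta\mu-o(1)\bigr].$$
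This is positive for small $\theta$, so $X(t)\le C(\log t)^{-\beta}$.

*Lower bound for $d\ge3$.* Let $\beta>b-1$, $\Lambda=2(\beta+1)/(\beta+1-b)$ and $\theta\mu>2b$. Take
$$W=\rho^{-\beta}-t^{-\beta/2},\qquad \tau_{ij}(t)=\gamma t\,\chi(t-2)\,\chi\bigl(2-\rho/(\Lambda N)\bigr),$$
with $\rho$ evaluated at $(t,i)$ and $\tau_{ij}=0$ for $t\le2$. Where $W>0$, we have $\rho<\sqrt t$ and hence $\partial_tW=o(\rho^{-\beta-1})$. Moreover, $W$ decreases in time where $\rho\le3\Lambda N$, so the last sum in (6) is nonpositive.

For $\rho\ge\Lambda N$, (13) is at most $-c\rho^{-\beta-1}$. For $\rho\le\Lambda N$, it is at most $(2\beta b+o(1))\rho^{-\beta-1}$, while the last sum in (6) equals $-(\beta\theta\mu+o(1))\rho^{-\beta-1}$. In both cases $\mathcal LW\le0$ where $W>0$, so $x_0(t)\ge c(\log t)^{-\beta}$. Letting $\beta\to b-1$ in the two bounds proves the first claim.

*The case $d\le2$.* Take $\theta=1$, $g=\log\rho-\rho^{-1/4}$, and
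$$W=1+N^{-1/2}-\frac{4g}N,\qquad \tau_{ij}(t)=\gamma t\,\chi(t-2)\,\chi(2-\rho/N^2).$$
Since $\frac12\Delta\log\rho\le2N/\rho^2$, (7) and (13) give $(A-I)g\le C/N$ everywhere, and $(A-I)g\le-c\rho^{-5/4}$ for $\rho\ge N^2$. Also,
$$t\,\partial_tW\le-\tfrac12N^{-3/2}+4g/N^2.$$
This is at most $-\frac14N^{-3/2}$ for $\rho\le3N^2$, so the last sum in (6) is nonpositive. It is at most $2/N$ where $W>0$, and there $\rho\le e\sqrt t$.

For $\rho\le N^2$, the full delay is active and $\mathcal LW\le CN^{-2}-\frac\mu4N^{-3/2}<0$. For $\rho\ge N^2$ with $W>0$, we have $\mathcal LW\le(2/t-c\rho^{-5/4})/N<0$. Hence $x_0(t)\ge cW(t,0)$, and $W(t,0)\to1$. ∎
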